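# Closed-Form Gaussian Smoothing Stops at One Hidden Layer

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimizers based on Gaussian smoothing can avoid Monte Carlo sampling when the smoothed function can be written down, as it can for ReLU. We determine for which networks this is possible. The Gaussian smoothing of a continuous piecewise linear function has a closed form in elementary functions and erf if and only if the function is a ReLU network with one hidden layer. More generally, normal distribution functions of $k$ variables suffice if and only if it is a linear combination of maxima of $k+1$ affine functions. Formulas may be nested arbitrarily and may solve equations. In particular, max pooling over $n$ inputs needs exactly $n-1$ variables. For the squared loss of a fully connected ReLU network with two or more hidden layers, smoothed in all its parameters, no such formula in the parameters and the smoothing radius exists for any $k$.

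## 1 Introduction

Training with Gaussian smoothing replaces a function $g:\mathbb R^d\to\mathbb R$ by its local average
$$g_\sigma(x)=\pi^{-d/2}\int_{\mathbb R^d}g(x+\sigma\xi)\,e^{-\|\xi\|^2}d\xi .$$
Starnes and Webster [1] analyze GSmoothSGD and GSmoothAdam, which step along the gradient of the smoothed loss of one sample. To run these methods without numerical integration, they follow Mobahi [2]. They turn each layer into a penalty term, smooth the terms, and reimpose the layers as constraints. The computation rests on identities such as
$$\operatorname{relu}_\sigma(x)=\frac x2\big(1+\operatorname{erf}(x/\sigma)\big)+\frac{\sigma}{2\sqrt\pi}e^{-x^2/\sigma^2}.\tag{1}$$

Their list covers dense, convolutional, dropout and average pooling layers. It stops at max pooling, on the grounds that even a window with equal entries has no closed form. That argument does not settle the matter. For a $2\times2$ window with all entries equal to $x$, the value is $x+3\sqrt2\,\pi^{-3/2}\sigma\arctan\sqrt2$ (see [3]).

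We ask the general question: *which layers, and which networks, can be smoothed explicitly?* A negative answer has to exclude formulas of every size, with special functions evaluated at other special functions. We do this with an invariant that does not grow under composition. Our results are:

- a characterization of the piecewise linear functions whose smoothing needs only $k$-variate normal distribution functions, for every $k$ (Section 3);
- the exact value of $k$ for max pooling, and a proof that a multivariate normal distribution function with no independent blocks cannot be reduced to lower-dimensional ones (Section 3); and
- a proof that the smoothed loss of a fully connected ReLU network has a closed form if and only if there is one hidden layer (Section 4).

**Remark 1.1.** These results concern exact formulas, and do not limit numerical approximation. For example, smoothed max pooling is a one-dimensional integral, which quadrature handles well.

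### 1.1 Related Works

Earlier work on networks gives formulas in favorable cases and approximations otherwise. Mobahi [2] smooths several scalar activations, and Bibi, Alfadly and Ghanem [4] compute the mean of a network with one hidden layer under Gaussian input. Clark [5] treats the maximum of two normal variables exactly and approximates larger maxima. Such approximations are used for max pooling in [6]. Afonja [7] expresses the moments of a maximum through multivariate normal integrals, which is essentially the easy direction of Theorem 3.1. For deep networks, Orvieto et al. [8] expand the smoothed loss for small $\sigma$. We know of no impossibility theorem in this literature.

The closest impossibility results come from integration in finite terms. Singer, Saunders and Caviness [9] extend Liouville's theorem to formulas containing erf, and Cherry [10] and Knowles [11] give decision procedures for classes of univariate integrands. These address individual integrals in our case $k=1$. They do not allow multivariate normal distribution functions inside a formula. The differential equations for those functions are due to Plackett [12] and to Koyama and Takemura [13].

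We borrow several ideas. The proof of Lemma 2.2 adapts the method of Ax [14], in the form for connections developed by Blázquez-Sanz, Casale, Freitag and Nagloo [15]. The independence criterion in Lemma B.1 is standard [16]. Iterated jumps along flags appear in Varchenko and Gelfand [17]. Sums of maxima are studied in [18, 19], and Koutschan, Ponomarchuk and Schicho [20] relate the number of arguments needed to the polyhedral subdivision. We claim no novelty for the combinatorial equivalence (b)$\Leftrightarrow$(c) in Theorem 3.1.

## 2 Background and preliminaries

We first define closed forms, generously. Assign to each row index of a square matrix a *level* in $\{0,\dots,k\}$. Let $\mathfrak t$ be the algebra of matrices whose off-diagonal entry $(i,j)$ vanishes unless $i$ has lower level than $j$.

**Definition 2.1.** A *gate of order $k$* is a holomorphic function $Y(z)$ on a domain in $\mathbb C^N$, with invertible values in such an algebra $\mathfrak t$, such that each $A_a=(\partial Y/\partial z_a)Y^{-1}$ is rational and has no poles on the domain.

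The function $e^z$ is a gate of order $0$. If $\varphi'/\varphi$ is rational, then
$$Y=\begin{pmatrix}1&\int\varphi\\0&\varphi\end{pmatrix}$$
is a gate of order $1$. This supplies $\log$, $\arctan$ and $\operatorname{erf}$, as well as the exponential integral and the incomplete gamma and beta functions with fixed parameters. Several gates of order at most $k$ combine into one block diagonal gate of order $k$.

**Definition 2.2.** A function $G(x)$ has a *closed form of order $k$* if, near some real point, it is a component of a holomorphic solution $u(x)\in\mathbb C^N$ of
$$P(x,u,Y(u))=0.\tag{2}$$
Here $P$ consists of $N$ complex polynomials, $Y$ is a gate of order $k$, and the Jacobian of $u\mapsto P(x,u,Y(u))$ is invertible along the solution.

Any finite formula built from constants, arithmetic, roots of polynomials and entries of gates has this form near a generic point: use one unknown for each intermediate result. Inverse and implicit functions are also covered. The formula only has to be correct on some open set, so case distinctions add nothing.

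Write $\Phi_k(z;\Sigma)=\Pr(X_i\le z_i\text{ for all }i)$, where $X\sim\mathcal N(0,\Sigma)$ and $\Sigma$ is a positive definite $k\times k$ matrix. Write $\mathbb C\langle G\rangle$ for the field generated by the coordinates, $G$, and all partial derivatives of $G$.

**Lemma 2.1.**

(a) *As a function of both $z$ and $\Sigma$, $\Phi_k$ is an entry of a gate of order $k$.*

(b) *If $G$ has a closed form of order $k$, so does every element of $\mathbb C\langle G\rangle$. So does the restriction of $G$ to any affine subspace through a point near which its closed form holds.*

A *differential field* is a field containing $\mathbb C(x)$, with commuting derivations $\partial_i$ that extend $\partial/\partial x_i$. A *symmetry* of it is a derivation that vanishes on $\mathbb C(x)$ and commutes with every $\partial_i$. Symmetries form a Lie algebra, which carries our invariant.

**Lemma 2.2.** *Let $G$ have a closed form of order $k$. Let $M$ be any differential field with constants $\mathbb C$ that contains $\mathbb C\langle G\rangle$, and let $\mathfrak g$ be its Lie algebra of symmetries. If $r>k$ and $\delta_1,\dots,\delta_r\in[\mathfrak g,\mathfrak g]$, then*
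$$[\cdots[[\delta_1,\delta_2],\delta_3],\dots,\delta_r]\,G=0.$$

The size of the formula plays no role in this statement. Both lemmas are proved in Appendix A.

Finally, we need a way to measure how kinks meet. A *step function* is a function, possibly vector valued, that is constant on each open cell of a finite hyperplane arrangement. A *frame* is a sequence $w=\ell_1\cdots\ell_r$ of affine functions with orthonormal gradients. Put $H_w=\{\ell_1=\dots=\ell_r=0\}$. The *iterated jumps* of a step function $p$ are $J_\emptyset p=p$ and
$$J_{w\ell}\,p(y)=\lim_{\epsilon\downarrow0}\big[J_wp(y+\epsilon\nabla\ell)-J_wp(y-\epsilon\nabla\ell)\big]$$
for almost every $y\in H_{w\ell}$. By induction, $J_wp$ is constant on each cell that the arrangement cuts out on $H_w$. It vanishes unless $H_w$ is a *flat*, that is, an intersection of hyperplanes of the arrangement. In particular, only finitely many jumps are nonzero.

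## 3 Explicitly Smoothing Piecewise Linear Layers

A network made of affine maps, ReLUs and max pooling is continuous and piecewise linear, with finitely many pieces. This holds as a function of its input, of all its biases, or of the weights of any one layer. Our first theorem applies in each case.

**Theorem 3.1.** *Let $F:\mathbb R^d\to\mathbb R$ be continuous and piecewise linear. Fix $\sigma>0$ and $k\ge1$. The following are equivalent.*

(a) *$F_\sigma$ has a closed form of order $k$.*

(b) *$J_w\nabla F=0$ for every frame $w$ of length $k+1$.*

(c) *$F$ is a linear combination of maxima of at most $k+1$ affine functions.*

(d) *On all of $\mathbb R^d$, $F_\sigma$ is a finite combination, with affine coefficients, of functions $\Phi_j$ with $0\le j\le k$ and their first derivatives, taken at affine arguments and constant covariances.*

*In particular, $F_\sigma$ can be written with elementary functions and $\operatorname{erf}$ if and only if $F$ is computed by a ReLU network with one hidden layer.*

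The main implication is (a)$\Rightarrow$(b). Along a line, each directional derivative of $F_\sigma$ is a sum of iterated integrals of Gaussians, and its leading coefficients are the longest jumps. We construct symmetries that read off these coefficients.

Long jumps alone are no obstruction. The indicator of an orthant has jumps of length $d$, yet it smooths to a product of error functions, and its coefficients cancel in the commutator of Lemma 2.2. Continuity of $F$ prevents this cancellation, because the gradient can only jump in the direction normal to a kink. Appendix B contains the proof, together with those of the next two results.

**Corollary 3.1.** *Fix $\sigma>0$ and $n\ge2$.*

(a) *The smoothing of $\max(x_1,\dots,x_n)$ has a closed form of order $n-1$ and none of lower order. For $\max(0,x_1,\dots,x_n)$, the least order is $n$.*

(b) *The smoothed pooling penalty $(\max_ix_i-t)^2$, as a function of $(x,t)$, has no closed form of order below $n-1$.*

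(c) *Consider a convolution with bias, followed by ReLU, max pooling and a dense output layer with bias. Suppose some pooling window of size $n$ sees $n$ affinely independent patches of a sample. Then the squared loss of that sample, smoothed in all parameters, has no closed form of order below $n$.*

Thus the list of layers in [1] cannot be extended to max pooling over three or more entries using erf. A $2\times2$ window needs $\Phi_3$, and a $3\times3$ window needs $\Phi_8$.

The same method applies to the normal distribution function itself.

**Proposition 3.1.** *Suppose the graph on $\{1,\dots,k\}$ with edges $\{ij:\Sigma_{ij}\ne0\}$ is connected. Then $z\mapsto\Phi_k(z;\Sigma)$ has no closed form of order below $k$.*

For $k\ge2$, it therefore cannot be built from elementary functions and $\Phi_1,\dots,\Phi_{k-1}$, even if their limits and covariances are themselves given by such formulas.

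## 4 Explicitly Smoothing the Loss of a Deep Network

We now smooth in all parameters at once, as GSmoothSGD and GSmoothAdam prescribe. Fix a sample $(x,y)$ and a fully connected network with $D$ hidden layers of arbitrary positive widths:
$$z_1=W_1x+b_1,\qquad z_l=W_l\operatorname{relu}(z_{l-1})+b_l\quad(2\le l\le D+1).$$
Let $\theta=(W_l,b_l)_l$ and $f(\theta)=\|z_{D+1}-y\|^2$. Since the algorithms vary $\sigma$, we look for a formula in $(\theta,\sigma)$.

**Theorem 4.1.** *If $D=1$, then $(\theta,\sigma)\mapsto f_\sigma(\theta)$ has a closed form of order $1$. If $D\ge2$, then neither this function nor its derivative in an output bias has a closed form of any order.*

For $D\ge2$ the kinks of $f$ are curved, so Theorem 3.1 does not apply. Instead, we use differential operators to isolate the last two hidden layers. The Taylor coefficients of the resulting function involve the Bessel function $K_0$. Its symmetries form $\mathfrak{sl}_2$, which has nonzero commutators of every length. The details are in Appendix C.

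The feedforward ReLU objective derived in [1] has a closed form of order $1$. For $D\ge2$, its gradient is therefore not $\nabla f_\sigma$ as a function of $(\theta,\sigma)$. No change of its activations or regularizers within the class of Definition 2.2 can make the two agree. This does not affect the smoothing of the individual penalty terms in [1], or the use of their objective as a surrogate.

## 5 Conclusions

For piecewise linear functions, every smoothing formula in elementary functions and erf is already a linear combination of instances of (1). Each additional argument in a maximum requires one more variable in the normal distribution function. When all weights of a fully connected network are smoothed, a second hidden layer leaves this hierarchy altogether.

Theorem 3.1 holds for each fixed $\sigma$, whereas Theorem 4.1 treats $\sigma$ as a variable. We have not excluded formulas for deep networks that hold only at particular values of $\sigma$. We also leave open which larger class of special functions would suffice for two hidden layers.

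# Appendix

## A Proofs of Background Results

**Proof of Lemma 2.1.** (a) For $S,T\subseteq\{1,\dots,k\}$, let
$$Y_{S,T}=\Big(\prod_{i\in S}\partial_i\Big)\Pr(X_j\le z_j\text{ for all }j\in T),$$
and give $S$ the level $|S|$. The entry vanishes unless $S\subseteq T$, the diagonal entries are marginal densities, and $Y_{\emptyset,\{1,\dots,k\}}=\Phi_k$. The rows $Y_S$ satisfy
$$\partial_jY_S=Y_{S\cup\{j\}}\quad(j\notin S),\qquad z_iY_S+\sum_j\Sigma_{ij}\partial_jY_S=0\quad(i\in S).$$
In a column $T\supseteq S$, the second identity holds for the density of $X_T$, and it survives integration over the coordinates in $T\setminus S$. In the other columns it is trivial.

Inverting $\Sigma_{SS}$ gives $\partial_iY=A_iY$, where $A_i$ is rational with poles only at zeros of principal minors. By Plackett's identity [12], $\partial Y/\partial\Sigma_{ij}$ equals $\partial_i\partial_jY=(\partial_iA_j+A_jA_i)Y$, with a factor $1/2$ when $i=j$.

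(b) Implicit differentiation of (2) shows that $K=\mathbb C(x,u,Y(u))$ is a differential field, so it contains $\mathbb C\langle G\rangle$. Write an element of $K$ as a quotient $p/q$ of polynomials in the generators. Add the equation $qu_{N+1}=p$, near a real point where $q\ne0$. For a restriction, substitute a parametrization of the subspace in (2). ∎

For the next proof we use two standard facts about differential fields of characteristic zero [21]. Two extensions of a differential field embed over it in a common extension. A differential field is linearly disjoint, over its own constants, from the constants of any extension.

**Proof of Lemma 2.2.** Write $Y=Y(u)$ and $K=\mathbb C(x,u,Y)$. Embed $K$ and $M$ over $\mathbb C\langle G\rangle$ in a differential field $\Omega$, and let $C$ be its field of constants. By linear disjointness, symmetries of $M$ extend $C$-linearly to $MC$, and the extension respects brackets. We replace $K$ and $M$ by $KC$ and $MC$.

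*Step 1: the symmetries of $K$.* For a $C$-linear derivation $X$ of $K$, put $A(X)=\sum_aA_a(u)\,Xu_a$. Define $\omega(X)\in\mathfrak t\otimes K$ by
$$XY=A(X)\,Y+Y\omega(X).\tag{3}$$
The map $\omega$ is $K$-linear, and $\omega(\partial_i)=0$ by the chain rule. Equality of mixed partial derivatives of the gate gives $\partial_{z_b}A_a-\partial_{z_a}A_b+[A_a,A_b]=0$. Hence
$$A([X,X'])=XA(X')-X'A(X)+[A(X'),A(X)].$$
Computing $[X,X']Y$ from (3) and using this identity, we obtain
$$\omega([X,X'])=X\omega(X')-X'\omega(X)+[\omega(X),\omega(X')].\tag{4}$$

Let $\mathcal V$ be the space of derivations of $K$ that vanish on $C(x)$. Then $\omega$ is injective on $\mathcal V$. Indeed, if $\omega(X)=0$, then $X$ acts on $Y(u)$ by the chain rule. Applying $X$ to (2) shows that the Jacobian annihilates $Xu$, so $Xu=0$ and $XY=0$.

If $X\in\mathcal V$, then $[\partial_i,X]\in\mathcal V$, and (4) gives $\omega([\partial_i,X])=\partial_i\omega(X)$. So the $K$-space $\omega(\mathcal V)$ is stable under every $\partial_i$. Take its basis in reduced row echelon form. The derivative of a basis vector lies in the space and is zero in all pivot positions, so it is zero. Thus the basis has entries in $C$.

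It follows that $\mathcal V$ is spanned over $K$ by
$$\mathfrak s=\{X\in\mathcal V:\omega(X)\text{ is constant}\}=\{X\in\mathcal V:[\partial_i,X]=0\text{ for all }i\}.$$
By (4), $\omega$ embeds the Lie algebra $\mathfrak s$ in $\mathfrak t\otimes C$. Commutators in that algebra have zero diagonal, and any product of $k+1$ of its elements with zero diagonal vanishes. Hence every iterated commutator of more than $k$ elements of $[\mathfrak s,\mathfrak s]$ is zero.

*Step 2: transfer to $M$.* Let $E=K\cap M$, a differential field containing $C(x)$ and $G$. Take $\delta\in\mathfrak g$. In characteristic zero, $\delta|_E$ extends to a derivation $K\to\Omega$. As $K$ is finitely generated over $C(x)$, this extension is an $\Omega$-linear combination of elements of $\mathcal V$, and hence of $\mathfrak s$. Write
$$\delta|_E=\sum_jc_jX_j|_E,\qquad X_j\in\mathfrak s,$$
with the $X_j|_E$ linearly independent over $\Omega$. Commuting with $\partial_i$ gives $\sum_j(\partial_ic_j)X_j|_E=0$, so every $c_j$ lies in $C$.

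Thus $\delta$ agrees on $E$ with an element of $\mathfrak s$. In particular, $\delta E\subseteq K\cap M=E$. Any bracket expression in elements of $\mathfrak g$ therefore agrees on $E$ with the same expression in elements of $\mathfrak s$. Step 1 finishes the proof. ∎

## B Proofs for Piecewise Linear Layers

We begin by constructing symmetries of iterated Gaussian integrals. Let $(\ell_a)$ be finitely many nonconstant real affine functions of one variable $t$, no two equal up to sign. Put $e_a=e^{-\ell_a^2}$. For words $w$ in the indices, define
$$I_\emptyset=1,\qquad I_{aw}(t)=\int_0^te_aI_w .$$

**Lemma B.1.** *There is a differential field of meromorphic functions containing all $I_w$, whose symmetry algebra $\mathfrak g$ has elements $\delta_a\in[\mathfrak g,\mathfrak g]$ such that $\delta_aI_{wa}=I_w$, and $\delta_aI_w=0$ if $w$ does not end in $a$.*

**Proof.** The functions $e^{\alpha t^2+\beta t}$, with $\alpha,\beta\in\mathbb R$, are linearly independent over $\mathbb C(t)$, by their growth as $t\to+\infty$. Let $E$ be the field they generate over $\mathbb C(t)$. Multiplying each of them by $\alpha+i\beta$ defines a symmetry $\eta$ of $E$. We have $\eta e_a=\lambda_ae_a$ with $\lambda_a\neq0$. The $\lambda_a$ are distinct, since $\ell_a^2-\ell_b^2$ is nonconstant for $a\ne b$.

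No nontrivial constant combination $\sum c_ae_a$ has an antiderivative in $E$. Otherwise, applying $\prod_{b\ne a}(\eta-\lambda_b)$ for an index with $c_a\neq0$ would give an antiderivative of $e_a$ in $E$. This contradicts Liouville's theorem that $e^{-t^2}$ has no elementary antiderivative [22].

Next, the $I_w$ are linearly independent over $E$. Order words by length and then lexicographically. Suppose there is a relation $\sum_vc_vI_v=0$. Choose one whose largest word $w$ is minimal, and normalize $c_w=1$. Then $w\ne\emptyset$. The derivative of the relation involves only smaller words, so
$$c_v'+\sum_ac_{av}e_a=0\quad\text{for all }v.$$
Taking $|v|=|w|$ shows that the coefficients of this length are constant. Taking $v$ to be $w$ without its first letter then contradicts the previous paragraph.

The product $I_vI_w$ is the sum of $I_z$ over the shuffles $z$ of $v$ and $w$. So $\bigoplus_wEI_w$ is a ring, and we may define $\delta_a$ on it $E$-linearly by the stated rule. This is a derivation because the last letter of a shuffle is the last letter of one of the two words. Extend $\eta$ by $\eta I_w=\lambda_wI_w$, where $\lambda_w$ is the sum of $\lambda_a$ over the letters of $w$. This is also a derivation.

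Both commute with $d/dt$, since $I_{aw}'=e_aI_w$, and both extend to the fraction field. Finally $[\delta_a,\eta]=\lambda_a\delta_a$, so $\delta_a\in[\mathfrak g,\mathfrak g]$. ∎

The next result turns a jump into a lower bound on the order.

**Proposition B.1.** *Let $p$ be a real step function with no nonzero jump of length greater than $r\ge1$. Suppose that $J_{\ell_1\cdots\ell_r}p\ne0$ for some frame, and that $J_wp=0$ for every rearrangement $w$ of this frame that does not begin with $\ell_1$. Then $p_\sigma$ has no closed form of order below $r$.*

**Proof.** Rescale so that $\sigma=1$. Changing the sign of a member of a frame only changes the sign of the jump. As our alphabet, choose one function from each pair $\pm\ell$ that occurs in a nonzero jump, including $\ell_1,\dots,\ell_r$. For a frame $w$, let $\Pi_w$ be the orthogonal projection onto $H_w$, and put
$$Q_w(x)=\pi^{-(d-|w|)/2}\int_{H_w}J_wp(y)\,e^{-\|y-\Pi_wx\|^2}dy .$$
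Put $Q_w=0$ for other words. Then $Q_\emptyset=p_1$. For a frame of length $r$, the function $J_wp$ has no jumps, so it is constant and equals $Q_w$.

The distributional gradient of $J_wp$ on $H_w$ is the sum over $\ell$ of $(J_{w\ell}p)\nabla\ell$ times surface measure on $H_{w\ell}$. For $y\in H_{w\ell}$ we have $\|y-\Pi_wx\|^2=\|y-\Pi_{w\ell}x\|^2+\ell(x)^2$. Hence
$$\nabla Q_w=\pi^{-1/2}\sum_\ell e^{-\ell^2}\,Q_{w\ell}\,\nabla\ell.\tag{5}$$

Suppose $p_1$ has a closed form of order below $r$. In the open set where it holds, choose $x_0$ so that the numbers $\ell(x_0)^2$ are distinct. Choose $v$ so that every $\gamma_\ell=\pi^{-1/2}\langle\nabla\ell,v\rangle$ is nonzero. The restrictions of the letters to the line $x_0+tv$ satisfy the hypotheses of Lemma B.1. Integrating (5) repeatedly gives
$$G(t):=p_1(x_0+tv)=\sum_{|w|\le r}\gamma_wQ_w(x_0)\,I_w(t),$$
where $\gamma_w$ is the product of $\gamma_\ell$ over the letters of $w$. For a frame $w=a_1\cdots a_r$, we get $\delta_{a_1}\cdots\delta_{a_r}G=\gamma_wJ_wp$.

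The commutator $[\cdots[\delta_{\ell_1},\delta_{\ell_2}],\dots,\delta_{\ell_r}]$ expands as $\delta_{\ell_1}\cdots\delta_{\ell_r}$ plus signed rearrangements, none of which begins with $\delta_{\ell_1}$. By hypothesis, these rearrangements annihilate $G$ and the first term does not. Since $G$ has a closed form of order below $r$, this contradicts Lemma 2.2. ∎

**Proof of Theorem 3.1.** *(a)$\Rightarrow$(b).* Let $\ell_1\cdots\ell_r$ be a longest frame along which $\nabla F$ has a nonzero jump, and suppose $r>k$. Two affine pieces of $F$ that meet along a hyperplane agree on it, so their gradients differ by a normal vector. Thus $J_w\nabla F$ is always parallel to the gradient of the first member of $w$.

Put $p=\langle\nabla F,\nabla\ell_1\rangle$. Since the gradients of $\ell_1,\dots,\ell_r$ are orthonormal, $p$ satisfies the hypotheses of Proposition B.1. But $p_\sigma$ is a directional derivative of $F_\sigma$, so it has a closed form of order $k<r$. This is a contradiction. The argument also applies when $k=0$.

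*(b)$\Rightarrow$(c).* We use the theorem of Wang and Sun [18]: every continuous piecewise linear function on $\mathbb R^k$ is a linear combination of maxima of at most $k+1$ affine functions. We induct on $k$, starting from $k=0$, where $F$ is affine.

Fix an arrangement on whose cells $F$ is affine. By (b), every jump of length $k$ is constant. For each flat $H$ of codimension $k$, pick $z\in H$ that lies only on those hyperplanes of the arrangement that contain $H$. Define
$$F_H(x)=\lim_{\epsilon\downarrow0}\epsilon^{-1}\big(F(z+\epsilon(x-z))-F(z)\big).$$
This function is continuous, is affine on the cells cut out by the hyperplanes containing $H$, and has the same gradient as $F$ near $z$. Its gradient only jumps in directions normal to $H$. So it is an affine function plus a piecewise linear function of $k$ linear forms, and it satisfies (c) by [18].

Let $|w|=k$. If $H_w=H$, then $J_w\nabla F_H=J_w\nabla F$, since both are constant and they agree near $z$. Otherwise $J_w\nabla F_H=0$. Hence the gradient of $F-\sum_HF_H$ has no nonzero jump of length $k$, and induction applies.

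*(c)$\Rightarrow$(d).* A maximum of at most $k+1$ distinct affine functions is almost everywhere a sum of terms $L\mathbf 1_C$, where $L$ is affine and $C$ is an intersection of at most $k$ half-spaces. Gaussian integration by parts gives
$$(L\mathbf 1_C)_\sigma=L\,(\mathbf 1_C)_\sigma+\tfrac{\sigma^2}2\langle\nabla L,\nabla(\mathbf 1_C)_\sigma\rangle .$$
Write $C=\{L_1>0,\dots,L_j>0\}$. If the gradients of the $L_i$ are independent, then $(\mathbf 1_C)_\sigma=\Phi_j(L_1,\dots,L_j;\Sigma)$, where $\Sigma$ is $\sigma^2/2$ times their Gram matrix.

Otherwise, some nontrivial combination $\sum c_iL_i$ is a nonpositive constant. With $\chi_i=\mathbf 1_{L_i>0}$, this gives $\prod_{c_i>0}\chi_i\prod_{c_i<0}(1-\chi_i)=0$ almost everywhere. Expanding, and multiplying by the remaining $\chi_i$, expresses $\mathbf 1_C$ through intersections of fewer half-spaces. We repeat until the gradients are independent.

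*(d)$\Rightarrow$(a).* Each $\Phi_j$ and its first derivatives are entries of the gate constructed in Lemma 2.1(a).

The last sentence of the theorem is the case $k=1$, since $\max(L_0,L_1)=L_0+\operatorname{relu}(L_1-L_0)$ and $L_0=\operatorname{relu}(L_0)-\operatorname{relu}(-L_0)$. ∎

**Proof of Corollary 3.1.** (a) Let $F=\max_ix_i$. Take a frame whose first $j$ members cut out $\{x_1=\dots=x_{j+1}\}$, for $j\le n-1$. By induction, the $j$th jump of $\nabla F$ is $\pm(1,-1,0,\dots,0)$ times the indicator that $x_1>x_i$ for all $i>j+1$. It is nonzero for $j=n-1$. Theorem 3.1 now gives both bounds.

Condition (c) of that theorem is unchanged by adding an affine function or by a surjective affine substitution. The second claim therefore follows from
$$\max(x_0,\dots,x_n)=x_0+\max(0,x_1-x_0,\dots,x_n-x_0).$$

(b) The $t$-derivative of the smoothed penalty is $2(t-F_\sigma(x))$. Apply Lemma 2.1(b) and part (a).

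(c) Differentiate the smoothed loss in an output bias, and then in the weight that joins the window to that output. The result is twice the smoothing of $\max(0,\langle v,\xi_1\rangle+b,\dots,\langle v,\xi_n\rangle+b)$ in the filter $(v,b)$, where the $\xi_i$ are the patches. Affine independence makes this substitution surjective, so part (a) applies. ∎

**Proof of Proposition 3.1.** After a linear change of variables, $\Phi_k$ is the smoothing of $p=\mathbf 1\{L_1>0,\dots,L_k>0\}$, where the linear forms $L_i$ have Gram matrix $\Sigma$. By connectedness, we may number them so that no $L_j$ with $j\ge2$ is orthogonal to all its predecessors. Gram–Schmidt gives a frame $\ell_1\cdots\ell_k$ along which the jump is $\pm1$.

For $j\ge2$, the form $\ell_j$ is not proportional to any $L_i$. Indeed, linear independence would force $i=j$, and $\ell_j$ is orthogonal to the predecessors of $L_j$. So $J_{\ell_j}p=0$, and Proposition B.1 applies. ∎

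## C Proofs for the Smoothed Loss

Put $s=\sigma/\sqrt2$, so that smoothing adds independent $\mathcal N(0,s^2)$ noise to each parameter. Let $\phi_a$ be the centered normal density with covariance $a^2I$, and write $\xi_+=\operatorname{relu}(\xi)$. For fixed $\rho\ge1$, define
$$\Psi_\rho(\mu,v,b,s)=\int_{\mathbb R^n}\phi_{\rho s}(\xi-\mu)\;\phi_{s\sqrt{1+\|\xi_+\|^2}}\big(\langle v,\xi_+\rangle+b\big)\,d\xi .$$
This is the second $b$-derivative of the mean output of a ReLU neuron with perturbed parameters $(v,b)$, whose input is $\xi_+$ with $\xi\sim\mathcal N(\mu,\rho^2s^2I)$. It is real analytic on $\mathbb R^{2n+1}\times(0,\infty)$. We first show that its derivatives have no closed form, even up to a factor.

**Lemma C.1.** *Let $m\ge0$ and $R=\partial_{\mu_1}^m\Psi_\rho$. Then $R\ne0$. Moreover, as $\partial$ ranges over the coordinate derivatives in $(\mu,v,b,s)$, at least one quotient $\partial R/R$ has no closed form of any order.*

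**Proof.** *Step 1: Taylor coefficients.* Put $\tau=1/(2\rho^2s^2)$ and
$$T_{i,j}=\int_0^\infty r^i(1+r^2)^{-j-1/2}e^{-\tau r^2}dr\qquad(i\ge0,\ j\in\mathbb Z).$$
Differentiate $\Psi_\rho$ at $(\mu,v,b)=0$ and split the integral into orthants. Integrate out the negative coordinates, and use polar coordinates for the positive ones. This shows that every Taylor coefficient is a $\mathbb C(s)$-linear combination of $1$ and the $T_{i,j}$.

We have $T_{i+2,j}=T_{i,j-1}-T_{i,j}$, and integration by parts gives
$$(2j+1)T_{0,j+1}=(2j-2\tau)T_{0,j}+2\tau T_{0,j-1},\qquad(2j+1)T_{1,j+1}=1-2\tau T_{1,j}.$$
The starting values are
$$T_{0,0}=\tfrac12e^{\tau/2}K_0(\tau/2),\qquad T_{0,-1}=T_{0,0}-\partial_\tau T_{0,0},\qquad T_{1,0}=\tfrac12\sqrt{\pi/\tau}\,e^\tau\operatorname{erfc}\sqrt\tau .$$
The first follows from the substitution $r=\sinh(t/2)$. Let $B_0=\mathbb C(s,e^{\tau/2},\operatorname{erfc}\sqrt\tau)$. Then $T_{i,j}\in B_0$ for odd $i$. For even $i$, it is a $B_0$-linear combination of $K_0(\tau/2)$ and $K_0'(\tau/2)$.

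*Step 2: symmetries.* Let $B$ be obtained from $B_0$ by adjoining the modified Bessel functions $K_0,I_0$ at $\tau/2$ and their derivatives. Bessel's equation of order zero has differential Galois group $SL_2(\mathbb C)$ [23]. The group of $B/B_0$ is still $SL_2(\mathbb C)$. Indeed, a proper closed subgroup has solvable identity component, and since $B_0$ is Liouvillian, this would make the equation solvable by Liouvillian functions [24, Ch. 1].

The Lie algebra $\mathfrak{sl}_2$ therefore acts on $B$ by derivations that vanish on $B_0$ and commute with $d/ds$ [24, Ch. 1]. One of them, $\delta_*$, sends $K_0$ to $K_0$ and $I_0$ to $-I_0$. So $\delta_*T_{i,j}=T_{i,j}$ for even $i$, and $\delta_*T_{i,j}=0$ for odd $i$.

Let $M$ be the field of iterated formal Laurent series in $(\mu,v,b)$ over $B$. Its constants are $\mathbb C$. By analyticity, Taylor expansion embeds $\mathbb C\langle\Psi_\rho\rangle$ in $M$ as a differential field. Acting on coefficients, the elements of $\mathfrak{sl}_2$ are symmetries of $M$.

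*Step 3: $\delta_*R\ne0$.* Choose $q\in\{m,m+1\}$ with $q+n-1$ even. Let $Z$ be standard normal in $\mathbb R^n$, and let $\mathrm{He}_q$ be the monic Hermite polynomial. Up to a nonzero factor in $\mathbb C(s)$, the value of $\partial_{\mu_1}^q\Psi_\rho$ at $(\mu,v,b)=0$ is
$$\mathbb E\,\frac{\mathrm{He}_q(Z_1)}{\sqrt{1+\rho^2s^2\|Z_+\|^2}}=c+\int_0^\infty\frac{U(r)\,e^{-r^2/2}}{\sqrt{1+\rho^2s^2r^2}}\,dr ,$$
with a constant $c$ and a real polynomial $U$. The positive orthant contributes degree exactly $q+n-1$ to $U$, and the other orthants contribute lower degree. So the even part $U_e$ of $U$ is nonzero.

Applying $\delta_*$ leaves the same integral with $U_e$ in place of $U$. If this vanished for all $s$, differentiating in $s^2$ at $0$ would give $\int_0^\infty U_e(r)r^{2j}e^{-r^2/2}dr=0$ for every $j\ge0$. Then $\int_0^\infty U_e^2e^{-r^2/2}dr=0$, which is false. So a Taylor coefficient of $\delta_*R$ is nonzero. In particular $R\ne0$.

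*Step 4: conclusion.* Suppose every quotient $\partial R/R$ has a closed form. Since $[\mathfrak{sl}_2,\mathfrak{sl}_2]=\mathfrak{sl}_2$, this algebra is spanned by iterated commutators of any given length. Lemma 2.2 gives
$$\partial(\delta R/R)=\delta(\partial R/R)=0$$
for all $\delta\in\mathfrak{sl}_2$ and all $\partial$. So each $\delta$ multiplies $R$ by a complex number. Then all commutators annihilate $R$, and hence so does $\delta_*$. This contradicts Step 3. ∎

**Proof of Theorem 4.1.** Let $D=1$ and $\rho^2=1+\|x\|^2$, and let $d_2$ be the number of outputs. The perturbed hidden neurons are independent, with means $h_j=\operatorname{relu}_{\rho\sigma}((z_1)_j)$ and second moments $q_j=(\operatorname{relu}^2)_{\rho\sigma}((z_1)_j)$. Hence
$$f_\sigma=\|W_2h+b_2-y\|^2+\sum_j\|(W_2)_{\cdot j}\|^2(q_j-h_j^2)+s^2d_2\Big(1+\sum_jq_j\Big).$$
This has order $1$, by (1) and the identity $(\operatorname{relu}^2)_\sigma(t)=t\operatorname{relu}_\sigma(t)+\frac{\sigma^2}2\operatorname{relu}_\sigma'(t)$.

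Now let $D\ge2$. By Lemma 2.1(b), it suffices to treat the derivative $G$ of $f_\sigma$ in an output bias. Suppose $G$ has a closed form. Write $W=W_{D-1}$ and $\mu=b_{D-1}\in\mathbb R^n$, and let $(v,b)$ be the parameters of the first neuron in layer $D$.

Differentiating $G/2$ in the weight from this neuron to the chosen output gives the mean activation of the neuron. Two further derivatives in $b$ show that
$$\mathbb E\,\Gamma(h)\in\mathbb C\langle G\rangle,\qquad\Gamma(h)=\Psi_{\sqrt{1+\|h\|^2}}(Wh+\mu,v,b,s),$$
where $h$ is the input to layer $D-1$ in the perturbed network.

If $D=2$, then $h=x$. After a linear change of variables, $\Psi_\rho$ has a closed form for $\rho^2=1+\|x\|^2$. This contradicts Lemmas 2.1(b) and C.1.

If $D\ge3$, then $h=z_+$, where $z\in\mathbb R^m$ is the perturbed preactivation of layer $D-2$. Write $\beta=b_{D-2}$. The vector $z-\beta$ has a positive density and finite moments, and its law does not depend on $\beta$ or on later layers. Since $\partial\Psi_\rho/\partial(\rho^2)=\frac{s^2}2\Delta_\mu\Psi_\rho$, we have
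$$\partial_{h_i}\Gamma=\mathcal A_i\Gamma,\qquad\mathcal A_i=\sum_j\big(W_{ji}+s^2\partial_{W_{ji}}\big)\partial_{\mu_j}.$$
The operator $\mathcal A_i$ commutes with derivatives in $h$.

For $S\subseteq\{1,\dots,m\}$, put $\Gamma_S=(\prod_{i\in S}\partial_{h_i})\Gamma$ and
$$G_S=\mathbb E\big[\mathbf 1\{z_i<0\text{ for all }i\in S\}\,\Gamma_S(z_+)\big].$$
Derivatives of $\Gamma$ in $(h,W,\mu)$ grow at most polynomially in $h$, so we may differentiate under the expectation. For $i\notin S$, the operator $\mathcal A_i$ replaces $\Gamma_S$ by $\Gamma_{S\cup\{i\}}$, while $\partial_{\beta_i}$ replaces it by $\mathbf 1\{z_i>0\}\Gamma_{S\cup\{i\}}$. Thus
$$(\mathcal A_i-\partial_{\beta_i})G_S=G_{S\cup\{i\}},$$
and every $G_S$ lies in $\mathbb C\langle G\rangle$.

Let $\kappa=\Pr(z_i<0\text{ for all }i)>0$. The term $\|h\|^2$ does not contribute to the coefficient of $h_1\cdots h_m$ in the Taylor series of $\Gamma$, so
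$$G_{\{1,\dots,m\}}=\kappa\,\prod_{i=1}^m\Big(\sum_jW_{ji}\partial_{\mu_j}\Big)\Psi_1 .$$
Differentiating in $W_{11},\dots,W_{1m}$ gives $\kappa R\in\mathbb C\langle G\rangle$, where $R=\partial_{\mu_1}^m\Psi_1$.

The factor $\kappa$ does not depend on $(\mu,v,b)$. Hence $\partial^\alpha R/R\in\mathbb C\langle G\rangle$ for every derivative $\partial^\alpha$ in these variables. The heat equation $\partial_sR=s\Delta_{(\mu,v,b)}R$ gives the same for $\partial_sR/R$. By Lemma 2.1(b), all these quotients have closed forms, which contradicts Lemma C.1. ∎
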